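# Characterizing all exponentially stabilizing Lipschitz state feedbacks, locally and on a baseline's region of attraction, with one scalar Youla state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locally Lipschitz continuous-time plants, possibly non-affine and subject to bounded time-varying uncertainty that preserves the equilibrium. Starting from one robustly locally exponentially stabilizing state feedback, the baseline, we construct a family of dynamic state feedbacks. Its parameters are a decay rate and static maps on which no stability condition is imposed. Every member is robustly locally exponentially stabilizing, and every locally Lipschitz controller with this property is reproduced exactly by a member with one additional state. With a suitable input weight, a linear subspace of the parameters also preserves the baseline's entire region of attraction. This subspace reproduces every controller of the above class that attracts and preserves that region from all initial controller states, and here the additional state cannot be removed in general. For known $C^1$ plants, we also prove a neural approximation result and, under a detectable linearization, an output-feedback counterpart.

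## 1. Introduction

A controller that is learned on a physical system should be stabilizing at every training iteration, and on a set of initial states that is known beforehand. At the same time, the mechanism that enforces stability should not exclude good controllers. For nonlinear or uncertain plants these requirements are difficult to combine.

One line of work supervises or certifies the learned policy. Examples include blending it with a model-based controller (Li et al., 2022), falling back to a baseline when a critic fails to decrease (Osinenko et al., 2024), and correcting its input by online optimization (Saccani et al., 2026). Pauli and Barreau (2026) learn a controller together with a Lyapunov function, and obtain global stability once an inequality has been verified after training.

A second line of work describes the stabilizing controllers themselves, following Youla et al. (1976). Nonlinear state-space and kernel versions are due to Lu (1995), Imura and Yoshikawa (1997), and Fujimoto and Sugie (2000). Recent versions address $\ell_p$ stability in discrete time (Furieri et al., 2022; arXiv:2612.12216) and contraction (Kawano et al., 2024; Barbara et al., 2025). In these results the parameter must itself be a stable system. Furieri et al. (2025) identify the approximation of such systems as a main bottleneck. They also treat model error, through a small-gain condition that shrinks the policy class as the error grows.

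The closest result is Theorem 3 of Furieri (2026). For a known input-affine $C^1$ plant, it writes every $C^1$ locally exponentially stabilizing state feedback of order $n_c$ as a linear feedback plus locally exponentially stable Youla dynamics. The representation has order $n_c+2n$, where $n$ is the plant order. Its parameter contains a copy of the target closed loop, so the stability condition passes from the controller to the parameter. No region of attraction is guaranteed in advance. Uncertainty, constraints and output feedback are left there as future work.

### Contributions

> Given a locally exponentially stabilizing baseline, every locally Lipschitz, locally exponentially stabilizing state feedback equals the baseline plus a recurrent residual whose magnitude is limited by one scalar Youla state. Conversely, this structure is locally exponentially stabilizing for every choice of the residual.

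Compared to Furieri (2026), Theorem 4 below

1. removes the stability condition on the parameters;
2. lowers the number of additional states from $2n$ to one;
3. identifies a subspace of parameters that preserves the baseline's region of attraction, and determines exactly on which invariant sets it can reproduce a given controller;
4. covers non-affine, nonsmooth and uncertain plants, with no smallness condition on the uncertainty beyond robust stability of the baseline.

The price is that our policies are locally Lipschitz rather than $C^1$, even for smooth data. We do not claim the contraction or disturbance-gain properties studied in some of the works above.

Two further results concern known $C^1$ plants. Theorem 8 treats output feedback. If the baseline loop is input-to-state stable, it guarantees global stability with an observer that is only locally valid, and reproduces every locally exponentially stabilizing controller on compact subsets of its region of attraction. Proposition 9 shows that finite neural networks approach the cost of every $C^1$ stabilizing state feedback whose trajectories stay in the guaranteed region.

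Several ingredients are borrowed. The split into a stable magnitude and a free direction is from Furieri et al. (2025). Scalar budget states appear in energy tanks (e.g. Saveriano, 2020) and in dynamic event triggering (Girard, 2015). The state-dependent input weight follows Sontag (1990). Our converse Lyapunov lemma follows the method of Lin et al. (1996), with additional estimates at the origin. To our knowledge, the exact and unconstrained characterization that they yield here is new.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|z\|_P=(z^\top Pz)^{1/2}$, and $c$ denotes positive constants that may change between occurrences. The projection of $v$ onto the ball of radius $\max\{a,0\}$ centered at zero is $\operatorname{sat}_a v$. It is 1-Lipschitz in each of $a$ and $v$. A map is *regular* if it is locally Lipschitz and vanishes at the origin. If it also depends on an uncertainty $d$, we require joint continuity, and regularity uniformly in $d$.

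For an open set $\mathcal O\ni0$, $\mathcal W(\mathcal O)$ is the vector space of continuous functions $W:\mathcal O\to\mathbb R$ with $W(0)=0$ that are $C^2$ away from the origin and for which $\|\nabla W(z)\|+\|z\|\|\nabla^2W(z)\|$ is bounded near the origin. It contains $\|z\|_P$ for every $P\succ0$. We set $\nabla W(0)=0$.

## 2. Main Result

Consider the plant
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Here $d(\cdot)$ is an unknown measurable signal with values in a known compact set $\mathcal D$, and $f$ is regular in $(x,u)$. In particular, $f(0,0,d)=0$. The plant is *known* if $\mathcal D$ is a single point.

A system with state $z$ is *locally exponentially stable (LES) with rate $\mu>0$* if there are $k,c_0>0$ such that, for all signals $d$,
$$\|z(t)\|\le k e^{-\mu t}\|z(0)\|\qquad\text{whenever }\|z(0)\|<c_0. \tag{2}$$
Its *region of attraction in an open set $\mathcal O$* consists of the initial states whose solutions stay in a compact subset of $\mathcal O$ and converge to zero, both uniformly in $d$.

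**Assumption 1.** A regular baseline $\kappa:\mathbb R^n\to\mathbb R^m$ is given such that $\dot x=f(x,\kappa(x),d)$ is LES with a rate larger than some $\lambda_0>0$.

Our policies are defined on an open set $\Omega\ni0$ of plant states and use a locally Lipschitz weight $\gamma:\Omega\to(0,\infty)$. For local guarantees any choice works, including $\Omega=\mathbb R^n$ and $\gamma\equiv1$.

For regional guarantees we need more. The pair $(\Omega,\gamma)$ is *certified* by $U\in\mathcal W(\Omega)$ if $U(x)\ge c\|x\|$, the sublevel sets of $U$ are compact, and, for all $x\in\Omega$ and $d\in\mathcal D$,
$$\|v\|\le\gamma(x)U(x)\ \Longrightarrow\ \nabla U(x)^\top f(x,\kappa(x)+v,d)\le-\lambda_0U(x). \tag{3}$$
This places no further condition on the baseline.

**Lemma 2.** Under Assumption 1, let $\mathcal X\ni0$ be any open set of admissible states, and let $\Omega$ be the baseline's region of attraction in $\mathcal X$. Then $\Omega$ is open, and $(\Omega,\gamma)$ is certified for some smooth $\gamma$.

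**Remark 3.** Lemma 2 is an existence statement. An explicit certified pair is available for a known $C^1$ plant with $\kappa(x)=Kx$. Choose $P\succ0$ so that $\|x\|_P$ decays at a rate larger than $\lambda_0$ along the linearized loop. For small $r_0,\gamma_0>0$, one can take
$$\Omega=\{\|x\|_P<r_0\},\qquad \gamma(x)=\gamma_0(r_0-\|x\|_P),\qquad U(x)=\frac{\|x\|_P}{r_0-\|x\|_P}.$$

Let $z=(x,\xi)$ and $\mathcal O=\Omega\times\mathbb R^{n_c}$, with $n_c\ge0$. We wish to characterize the stabilizing controllers
$$C:\qquad \dot\xi=f_c(x,\xi),\qquad u=h_c(x,\xi), \tag{4}$$
where $f_c$ and $h_c$ are regular on $\mathcal O$. We write $\mathcal B_C$ for the region of attraction in $\mathcal O$ of the closed loop (1), (4).

Our policies have state $(\xi,\sigma)$ with $\sigma\in\mathbb R$. Such a policy *reproduces $C$ on* $\mathcal K\subseteq\mathcal O$ if the following holds. Take any measurable signal $x$ on an interval $[0,T]$ with values in a compact subset of $\Omega$, and any solution $\xi$ of (4) with $z(t)\in\mathcal K$ on $[0,T]$. Then the policy, driven by $x$ from the same $\xi(0)$ and from $\sigma(0)=0$, generates the same $\xi$ and $u$. The signal $x$ need not solve (1), so the two controllers also agree under disturbances and measurement noise.

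**Theorem 4.** Let Assumption 1 hold and fix $\lambda\in(0,\lambda_0)$. Consider the policy
$$Q_\theta:\quad\begin{cases}
q=\sigma+W(z),\\[2pt]
u=\kappa(x)+\operatorname{sat}_{\gamma(x)q}\phi(z),\\[2pt]
\dot\xi=-2\lambda\xi+\operatorname{sat}_{\lambda q}\psi(z),\\[2pt]
\dot\sigma=-\lambda q+\beta(z)-\displaystyle\max_{d'\in\mathcal D}\nabla W(z)^\top\begin{bmatrix}f(x,u,d')\\ \dot\xi\end{bmatrix}.
\end{cases} \tag{5}$$
The parameter $\theta=(\phi,\psi,W,\beta)$ ranges over the vector space $\Theta$ in which $\phi:\mathcal O\to\mathbb R^m$ and $\psi:\mathcal O\to\mathbb R^{n_c}$ are regular, $W\in\mathcal W(\mathcal O)$, and $\beta:\mathcal O\to\mathbb R$ is locally Lipschitz and zero near the origin.

*(Sufficiency)* For every $\theta\in\Theta$, the right-hand sides of (5) are regular, and:

- **i)** the closed loop (1), (5) is LES with rate $\lambda$;
- **ii)** if $(\Omega,\gamma)$ is certified by $U$ and $\beta=0$, its region of attraction is all of $\mathcal O\times\mathbb R$, and
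$$\max\{U(x(t)),\|\xi(t)\|,q(t)\}\le e^{-\lambda t}\max\{U(x(0)),\|\xi(0)\|,q(0)\}. \tag{6}$$

*(Necessity)* Let the closed loop of $C$ be LES with a rate larger than $\lambda$. Then:

- **iii)** some $Q_\theta$ reproduces $C$ on all of $\mathcal O$;
- **iv)** for every $\mathcal K\subseteq\mathcal B_C$ that is closed in $\mathcal O$, some $Q_\theta$ with $\beta=0$ reproduces $C$ on $\mathcal K$.

*(Sharpness)* Let $(\Omega,\gamma)$ be certified, and let $\mathcal K$ be forward invariant for the closed loop of $C$. If some $Q_\theta$ with $\beta=0$ reproduces $C$ on $\mathcal K$, then the closure of $\mathcal K$ in $\mathcal O$ lies in $\mathcal B_C$.

Lemma 2 and Theorem 4 are proved in Appendix A. If $Q_\theta$ reproduces $C$ on $\mathcal O$, the closed-loop solutions of $C$ are the $z$-components of those of $Q_\theta$ with $\sigma(0)=0$. Statements i)–iv) therefore give two equivalences.

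**Corollary 5.** Under Assumption 1, the closed loop of $C$ is LES if and only if $C$ is reproduced on $\mathcal O$ by (5) for some $\lambda\in(0,\lambda_0)$ and $\theta\in\Theta$. For a certified pair, the closed loop is LES with $\mathcal B_C=\mathcal O$ if and only if the same holds with $\beta=0$.

With $\Omega=\mathbb R^n$ and $\kappa(x)=Kx$, the first equivalence covers every controller characterized by Furieri (2026). If the baseline's region of attraction is $\mathbb R^n$, the second describes all controllers (4) that are both globally asymptotically and locally exponentially stabilizing. No input-to-state stability or growth condition is needed.

The mechanism is easiest to see for a known plant and $\beta=0$. Then $-\sigma$ is an observer of the single feature $W(z)$, and $q$ is its innovation. It obeys $\dot q=-\lambda q$ for every $W$, so the residual always fades. If $W$ happens to be a sufficiently large Lyapunov function for the unsaturated loop, then $\sigma$ stays nonnegative and the saturations never act. Hence $W$ affects which controller is realized, but stability does not require it to be positive or decreasing.

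**Remark 6 (Constraints and implementation).** With the pair from Lemma 2 and $\beta=0$, every policy keeps $x(t)$ in $\mathcal X$. The input lies on the segment between $\kappa$ and $\kappa+\phi$. A closed convex input constraint that the baseline satisfies on $\Omega$ is thus enforced by projecting $\kappa+\phi$ onto it. The function $U$ does not appear in (5). The maximum in (5) disappears for a known plant, and runs over finitely many vertices if $\mathcal D$ is a polytope and $f$ is affine in $d$.

### 2.1 Output feedback

**Assumption 7.** The plant is $\dot x=f(x,u)$, $y=h(x)$, where $f$ and $h$ are known, $C^1$ and zero at the origin. Its linearization $(A,B,H)$ has $(A,H)$ detectable. A regular baseline $u=\kappa(y)$ makes the loop LES.

A dynamic baseline becomes static once its state $\zeta$ is appended to the plant as a measured integrator $\dot\zeta=u'$. Other controllers are then extended by $u'=-\zeta$. In this way Assumption 7 covers every known $C^1$ plant with a stabilizable and detectable linearization.

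Choose $L$ with $A-LH$ Hurwitz. Let $N_f=f-Ax-Bu$ and $N_h=h-Hx$, and define
$$f_\varepsilon(x,u)=Ax+Bu+N_f(\operatorname{sat}_\varepsilon(x,u)),\qquad h_\varepsilon(x)=Hx+N_h(\operatorname{sat}_\varepsilon x).$$
For a constant $\delta>0$, consider the policy
$$\begin{cases}
\dot{\hat x}=f_\varepsilon(\hat x,u)+Lr, & r=y-h_\varepsilon(\hat x),\\
\dot q=\lambda(\rho-q), & \rho=\min\{b\|r\|,\delta\}+\beta(\hat x,\xi,y),\\
\dot\xi=-\xi+\operatorname{sat}_{q+\rho}\psi(y,\xi),\quad & u=\kappa(y)+\operatorname{sat}_{q+\rho}\phi(y,\xi).
\end{cases} \tag{7}$$
Its parameters are any $b,\lambda>0$, any regular $\phi,\psi$, and any locally Lipschitz $\beta$ that is zero near the origin.

**Theorem 8.** Let Assumption 7 hold, and let $\varepsilon>0$ be small enough, depending only on the plant and $L$.

*(Sufficiency)*

- **i)** For every $\delta>0$ and all parameters, the closed loop with (7) is LES.
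- **ii)** For every compact subset $X_0$ of the baseline's region of attraction, there is $\delta>0$ such that, for all parameters with $\beta=0$, every solution with $x(0)\in X_0$ and $q(0)\le\delta$ converges to zero. If $\dot x=f(x,\kappa(h(x))+v)$ is input-to-state stable (ISS) with respect to $v$, there is $\delta>0$ for which this holds from every initial state.

*(Necessity)* Let $\delta>0$. Let $C$, given by $\dot\xi=f_c(y,\xi)$ and $u=h_c(y,\xi)$, be a regular controller whose closed loop is LES with region of attraction $\mathcal B_C$. Start (7) from the same $\xi(0)$ and from $\hat x(0)=0$.

- **iii)** For suitable parameters and a value $q(0)$ depending only on $\xi(0)$, (7) generates the same $\xi$ and $u$ as $C$ for every locally bounded measurable signal $y$, as long as the solution of $C$ exists.
- **iv)** For every compact $\mathcal K\subset\mathcal B_C$, there are parameters with $\beta=0$, a value $q(0)$, and $\bar w>0$ such that (7) generates the same $\xi$ and $u$ as $C$ along all closed-loop solutions of
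$$\dot x=f(x,u)+w_1,\qquad y=h(x)+w_2$$
with $(x(0),\xi(0))\in\mathcal K$ and $\sup_t\|(w_1,w_2)(t)\|\le\bar w$. If $\mathcal K$ is a small enough ball around the origin, one can take $q(0)=\delta$.

The proof is in Appendix B. Statements i) and iii) use the classical observer-based structure, with the stable parameter replaced by a scalar filter and free maps. The global part of ii) needs no globally convergent observer, in contrast with the parametrization of Barbara et al. (2025). Statements ii) and iv) are related to uniting a local and a global output feedback, which Prieur and Teel (2011) achieve with hybrid controllers.

## 3. Optimizing over policies with a guaranteed region of attraction

We return to state feedback. Let the plant be known, let $f$ and $\kappa$ be $C^1$, and let $(\Omega,\gamma)$ be certified. With all controller states initialized at zero, consider the cost
$$J=\mathbb E_{x(0)}\int_0^\infty\ell(x(t),u(t))\,dt .$$
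The distribution of $x(0)$ has compact support $X_0\subset\Omega$. The function $\ell$ is continuous, and $|\ell(x,u)|\le c\|(x,u)\|^p$ near the origin for some $p>0$.

In (5), take $\lambda\in(0,\lambda_0)$, $\beta=0$ and
$$\begin{aligned}
\phi(z)&=\mathrm{MLP}_1(z)-\mathrm{MLP}_1(0), &\psi(z)&=\mathrm{MLP}_2(z)-\mathrm{MLP}_2(0),\\
W(z)&=\|z\|_P\,e^{\mathrm{MLP}_3(z)}, & P&=I+M^\top M .
\end{aligned} \tag{8}$$
Each $\mathrm{MLP}_i$ is a $\tanh$ network with one hidden layer and an affine output. The matrix $M$ and all weights are unconstrained.

**Proposition 9.** In this setting, every policy (5), (8) gives a closed loop that is LES with region of attraction $\mathcal O\times\mathbb R$. Moreover, let $C$ be a $C^1$ controller (4) whose closed loop is LES with $X_0\times\{0\}\subset\mathcal B_C$. Then there are policies (5), (8) with costs arbitrarily close to that of $C$.

*Proof.* The first claim is Theorem 4 ii). For the second we use the theorem of Hornik (1991) that such networks approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets.

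Let $F$ be the closed-loop vector field of $C$. Its Jacobian at zero is Hurwitz. Hence there are $P\succeq I$ and $\lambda\in(0,\lambda_0)$ such that $a(z)=z^\top PF(z)/\|z\|_P^2$ is at most $-3\lambda$ for small $z\ne0$. Choose a smooth $\pi$ on $\mathcal O$, zero near the origin, with $\pi\ge a+3\lambda$. Define $\omega(z(0))=\int_0^\infty\pi(z(t))\,dt$ on $\mathcal B_C$. Locally in $z(0)$, this is an integral over a fixed finite interval. Thus $\omega$ is $C^1$ and
$$a+\nabla\omega^\top F=a-\pi\le-3\lambda .$$

Let $W_1$ be a Lyapunov function for $F$ from Lemma A.1, with rate $\lambda'>0$. Let $\mathcal K$ be a sublevel set of $W_1$ that contains $0$ and $X_0\times\{0\}$ in its interior. Approximating $\omega$ by $\mathrm{MLP}_3$ gives
$$\nabla W^\top F=(a+\nabla\mathrm{MLP}_3^\top F)\,W\le-2\lambda W\quad\text{on }\mathcal K .$$

Next take $(\phi_j,\psi_j)$ of the form (8) converging to $(h_c-\kappa,\ f_c+2\lambda\xi)$ in $C^1(\mathcal K)$. Let $C_j$ be the controller $u=\kappa+\phi_j$, $\dot\xi=-2\lambda\xi+\psi_j$. Its closed-loop field satisfies $\|F_j(z)-F(z)\|\le\epsilon_j\|z\|$ on $\mathcal K$, with $\epsilon_j\to0$. On $\mathcal K$, both $W$ and $W_1$ have bounded gradients and are at least $c\|z\|$. For large $j$ it follows that
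$$\nabla W^\top F_j\le-\lambda W,\qquad \nabla W_1^\top F_j\le-\tfrac{\lambda'}2W_1\qquad\text{on }\mathcal K .$$

Raising the output bias of $\mathrm{MLP}_3$ multiplies $W$ by a constant, so we may also assume $W\ge\|\phi_j\|/\gamma+\|\psi_j\|/\lambda$ on $\mathcal K$. By criterion (A.3), the policy reproduces $C_j$ on $\mathcal K$. The inequality for $W_1$ keeps the solutions from $X_0\times\{0\}$ in $\mathcal K$ and gives them an exponential bound independent of $j$. They converge pointwise to the solutions under $C$, so the costs converge by dominated convergence. ∎

## 4. Examples

The following analytic examples show that two features of the theorems cannot be dropped.

### 4.1 The additional state

Consider the input-affine plant
$$\dot x_1=-x_1\big((x_1-1)^2+x_2^2\big),\qquad \dot x_2=u,$$
and the feedbacks $k_\pm(x)=-x_2\pm x_1$. Both closed loops have a Hurwitz Jacobian. Since $|x_1|$ is nonincreasing, all solutions are bounded. By LaSalle's principle they approach the largest invariant subset of $\{x_1=0\}\cup\{(1,0)\}$. The point $(1,0)$ is not an equilibrium, so $x_1\to0$ and then $x_2\to0$. Both feedbacks are therefore globally stabilizing.

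Let $\{k_\theta\}$ be any family of static feedbacks that contains $k_+$ and $k_-$, is indexed by a vector space, and is pointwise continuous along line segments in $\theta$. Since $k_\pm(1,0)=\pm1$, some member vanishes at $(1,0)$. That member has a second equilibrium and is not globally stabilizing.

The family (5) with $\beta=0$ has the same continuity in $\theta$. For a certified pair with $\Omega=\mathbb R^2$ and small $\lambda$, it reproduces both $k_\pm$, and all its members are globally stabilizing. Thus the additional state cannot be removed when $n_c=0$. A related obstruction to uniting static feedbacks appears in Prieur (2001).

### 4.2 The ISS hypothesis in output feedback

Consider
$$\dot x=-x+2x^2u,\qquad y=\frac{x}{1+x^2}.$$
The baseline $u=0$ is globally exponentially stabilizing. The controller $u=y$ gives $\dot x=x(x^2-1)/(x^2+1)$, which is LES.

Suppose that a controller of any structure reproduces $u=y$ in the sense of Theorem 8 iv), with $0\in\mathcal K$. For $x(0)=0$ and $w_1=0$ we have $y=w_2$. Hence the controller returns $u=y$ for every signal bounded by $\bar w$. Now take $x(0)>\max\{1,1/\bar w\}$. Under $u=y$ the state increases without bound, while $0<y<1/x<\bar w$. The given controller produces this same divergent solution.

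So a globally stabilizing baseline, which suffices for state feedback, does not by itself allow global stability and statement iv) to hold together under output feedback.

## 5. Conclusions

One scalar Youla state is enough to describe all locally Lipschitz state feedbacks that robustly and locally exponentially stabilize (1), with no stability condition on the parameters. For a certified weight, setting one parameter to zero guarantees a region of attraction and retains each controller on every closed subset of its own region. The guaranteed region can be as large as the baseline's, but no larger. Open questions include computing weights for large regions, bounding the gain from persistent disturbances, and treating uncertain plants under output feedback.

## Appendix A. Proof of Theorem 4

Differential relations along solutions hold for almost every $t$. We use throughout that a locally Lipschitz map is Lipschitz on every compact set.

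**Lemma A.1.** Let $F(z,d)$ be regular on an open set $\mathcal O\subseteq\mathbb R^N$ containing the origin. Let $\dot z=F(z,d)$ be LES with rate $\mu$ and region of attraction $\mathcal B$ in $\mathcal O$. Let $0<\lambda<\mu$, and let $g\ge0$ be regular on $\mathcal O$. Then $\mathcal B$ is open, and there is $W\in\mathcal W(\mathcal B)$ with compact sublevel sets such that
$$W(z)\ge g(z)+\|z\|,\qquad \nabla W(z)^\top F(z,d)\le-\lambda W(z)\qquad\text{on }\mathcal B\times\mathcal D .$$

*Proof. Step 1: uniform bounds.* Shrink $c_0$ in (2) so that the closed ball of radius $kc_0$ lies in $\mathcal O$. Fix $z_0\in\mathcal B$. All solutions from $z_0$ stay in one compact set and have norm below $c_0/2$ at a common time. Apply Grönwall's inequality up to that time and (2) afterwards. This gives a ball $V$ around $z_0$ from which all solutions stay in a compact set $S_0\subset\mathcal O$ and satisfy $\|z(t)\|\le ce^{-\mu t}\|z(0)\|$. In particular, $\mathcal B$ is open.

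Let $S$ be the closure of the set of points visited by these solutions. A solution starting at a visited point is the tail of a solution from $V$. It therefore stays in $S_0$ and is bounded by $ce^{-\mu t}$. By continuous dependence, the same holds from every point of $S$. So $S$ is a compact subset of $\mathcal B$.

*Step 2: a Lipschitz Lyapunov function.* Let $D(z)\in(0,\infty]$ be the distance from $z$ to $\mathbb R^N\setminus\mathcal B$. The function $\bar g(z)=g(z)+\|z\|(1+1/D(z))$ is regular on $\mathcal B$ and has compact sublevel sets. Fix $\nu\in(\lambda,\mu)$ and set
$$W_0(z(0))=\sup_{t\ge0,\ d(\cdot)}e^{\nu t}\,\bar g(z(t)).$$
Since $\bar g$ is Lipschitz on $S$, we have $\bar g(z(t))\le ce^{-\mu t}\|z(0)\|$ for $z(0)\in V$. Beyond a fixed time, the terms in the supremum are thus at most $\|z(0)\|\le\bar g(z(0))$ and can be omitted. The remaining terms are uniformly Lipschitz on $V$ by Grönwall's inequality. Hence $W_0$ is regular and $W_0\ge\bar g$.

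By definition, $W_0(z(t))\le e^{-\nu t}W_0(z(0))$. Taking constant signals $d$ gives $\nabla W_0^\top F(\cdot,d)\le-\nu W_0$ for all $d\in\mathcal D$ wherever $W_0$ is differentiable, which is almost everywhere.

*Step 3: smoothing.* Let $r(z)=\min\{1,D(z)/2\}$. Choose a locally bounded $\Lambda$ on $\mathcal B$ such that $\|F(z,d)\|\le\Lambda(z)\|z\|$, and such that $W_0$ and $F(\cdot,d)$ are $\Lambda(z)$-Lipschitz on the ball of radius $r(z)$ around $z$. Choose a smooth $\eta>0$ on $\mathcal B$ with
$$\eta\|z\|<r,\qquad \Lambda\eta\le\tfrac12,\qquad 2\Lambda^2\big(2\eta+\|z\|\|\nabla\eta\|\big)\le\nu-\lambda .$$
One can take $\eta=\sum_jc_j\chi_j$, where $(\chi_j)$ is a locally finite partition of unity with compact supports and the $c_j>0$ are small enough.

Let $\tau(z)=\eta(z)\|z\|$, let $\vartheta$ be a smooth probability density supported in the unit ball, and define
$$W(z)=2\int W_0(z+\tau(z)s)\,\vartheta(s)\,ds .$$
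Then $|W/2-W_0|\le\Lambda\tau\le\|z\|/2\le W_0/2$, so $W_0\le W\le3W_0$. This gives the lower bound, continuity at zero and compact sublevel sets. The substitution $z'=z+\tau(z)s$ shows that $W$ is smooth for $z\ne0$. By dominated convergence,
$$\nabla W(z)=2\int\big(I+\nabla\tau(z)s^\top\big)\nabla W_0(z+\tau(z)s)\,\vartheta(s)\,ds. \tag{A.1}$$
Comparing $F(z,d)$ with $F(z+\tau s,d)$ and using $\|\nabla\tau\|\le\eta+\|z\|\|\nabla\eta\|$, we obtain
$$\nabla W^\top F\le-\nu W+2\Lambda^2\big(\tau+\|z\|\|\nabla\tau\|\big)\le-\nu W+(\nu-\lambda)\|z\|\le-\lambda W .$$

Near the origin, $\tau$ is comparable to $\|z\|$, $\nabla\tau=O(1)$ and $\nabla^2\tau=O(1/\|z\|)$. Thus (A.1) is bounded there. After the same substitution, (A.1) integrates the bounded function $\nabla W_0(z')$ against a kernel whose $z$-derivative is $O(\|z\|^{-N-1})$ and whose support has volume $O(\|z\|^N)$. Hence $\nabla^2W=O(1/\|z\|)$, and $W\in\mathcal W(\mathcal B)$. ∎

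**Lemma A.2.** Let $W\in\mathcal W(\mathcal O)$. Then $W$ is regular, and $\frac{d}{dt}W(z)=\nabla W(z)^\top\dot z$ almost everywhere along absolutely continuous curves. If $G(z,\sigma,d)$ is regular in $(z,\sigma)$ and $G(0,\sigma,d)=0$ for all $\sigma$, then $\nabla W^\top G$ is regular.

*Proof.* The function $W$ is continuous with a locally bounded gradient away from zero, including near zero, so it is locally Lipschitz. The chain rule is clear where $z(t)\ne0$. On $\{t:z(t)=0\}$ both sides vanish almost everywhere, because an absolutely continuous function has zero derivative almost everywhere on a level set.

The last claim needs proof only near $z=0$. There,
$$\|z'\|\,\|\nabla W(z)-\nabla W(z')\|\le c\|z-z'\| .$$
If $\|z-z'\|\ge\|z'\|/2$, this follows from the gradient bound. Otherwise the segment from $z'$ to $z$ stays at distance at least $\|z'\|/2$ from zero, and it follows from the Hessian bound. With $G'=G(z',\sigma',d)$, the increment of $\nabla W^\top G$ equals
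$$\nabla W(z)^\top(G-G')+(\nabla W(z)-\nabla W(z'))^\top G'.$$
Since $\|G'\|\le c\|z'\|$ locally in $\sigma'$, both terms are at most $c\|(z-z',\sigma-\sigma')\|$ in absolute value. ∎

*Proof of Lemma 2.* Apply Lemma A.1 to the baseline loop on $\mathcal X$, with $g=0$ and a rate $\lambda'>\lambda_0$. Call the resulting function $U$. There is a locally bounded $\Lambda$ on $\Omega$ such that
$$\|\nabla U(x)\|\,\|f(x,\kappa(x)+v,d)-f(x,\kappa(x),d)\|\le\Lambda(x)\|v\|\qquad\text{for }\|v\|\le1 .$$
Any smooth $\gamma>0$ with $\gamma U\le1$ and $\gamma\Lambda\le\lambda'-\lambda_0$ satisfies (3). ∎

We now prove the theorem.

*(Sufficiency)* Let $G(z,\sigma,d)=(f(x,u,d),\dot\xi)$, with $u$ and $\dot\xi$ given by (5). This map is regular. Saturation does not increase norms, so on each compact set of values of $z$ we have $\|G\|\le c\|z\|$ for all $\sigma$ and $d$. By Lemma A.2, $\nabla W^\top G$ is regular, and so is its maximum over $\mathcal D$. Hence the policy is regular, and along closed-loop solutions
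$$\dot q=-\lambda q+\beta(z)-\Delta,\qquad \Delta=\max_{d'\in\mathcal D}\nabla W^\top G(z,\sigma,d')-\nabla W^\top G(z,\sigma,d). \tag{A.2}$$
We always have $\Delta\ge0$, and $\Delta\le c\|z\|$ while $z$ stays in a compact set.

We first prove ii). Let $R\ge0$ be the maximum on the right of (6). By (A.2), $e^{\lambda t}q$ is nonincreasing, so $q(t)\le Re^{-\lambda t}$. Therefore:

- whenever $U(x)>Re^{-\lambda t}$, we have $\|u-\kappa(x)\|\le\gamma(x)U(x)$, and (3) gives $\dot U\le-\lambda U$;
- whenever $\|\xi\|>Re^{-\lambda t}$, we have $\frac d{dt}\|\xi\|\le-2\lambda\|\xi\|+\lambda Re^{-\lambda t}\le-\lambda\|\xi\|$.

Thus $e^{\lambda t}U$ and $e^{\lambda t}\|\xi\|$ start at or below $R$ and cannot increase while above $R$. This proves (6) on the interval of existence. In particular, $z$ stays in the compact set $S_R=\{U(x)\le R,\ \|\xi\|\le R\}$, and $\|z(t)\|\le cRe^{-\lambda t}$.

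It remains to bound $q$ from below. Suppose that $q\le0$ at some time, and let $t_1$ be the first such time. Then $q\le0$ for all $t\ge t_1$, so both saturated terms vanish. With $\lambda_1=\min\{\lambda_0,2\lambda\}>\lambda$, this gives
$$\|z(t)\|\le cRe^{-\lambda t_1}e^{-\lambda_1(t-t_1)},\qquad t\ge t_1 .$$
Hence $\int_{t_1}^te^{\lambda s}\Delta\,ds\le cR$. Since $q(t_1)=0$ unless $t_1=0$, integrating (A.2) yields
$$|q(t)|\le(|q(0)|+cR)\,e^{-\lambda t}.$$
This bound is immediate while $q>0$, so it holds at all times.

Consequently $z$ and $\sigma=q-W(z)$ stay in a compact subset of $\mathcal O\times\mathbb R$, exist for all $t\ge0$, and decay with rate $\lambda$. For fixed $\theta$, the constants depend only on an upper bound for $R$, and not on $d$. This proves ii). Near the origin, $R+|q(0)|\le c\|(z(0),\sigma(0))\|$, so the loop is also LES with rate $\lambda$.

For i), apply Lemma 2 with $\mathcal X=\Omega$ to obtain a pair $(\Omega_1,\gamma_1)$ certified by some $U_1$. Let $\epsilon>0$ be the minimum of $\gamma_1/\gamma$ on $\{U_1\le1\}$, and put $U=\epsilon U_1$. Then (3) holds with the given $\gamma$ on $\{U\le\epsilon\}$. Choose $R_0\in(0,\epsilon]$ such that $\beta=0$ on $S_{R_0}$. For initial states with $R<R_0$, the preceding argument applies as long as $z\in S_{R_0}$. It shows that $z$ remains in $S_R$, which lies in the interior of $S_{R_0}$. The argument therefore applies for all time, and i) follows.

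*(Necessity)* Let $F(z,d)=(f(x,h_c(z),d),f_c(z))$ be the closed-loop field of $C$, and set
$$\phi=h_c-\kappa,\qquad \psi=f_c+2\lambda\xi,\qquad g=\|\phi\|/\gamma+\|\psi\|/\lambda .$$
For $W\in\mathcal W(\mathcal O)$, let $E=\lambda W+\max_{d\in\mathcal D}\nabla W^\top F(\cdot,d)$, which is regular by Lemma A.2. We claim that $Q_\theta$ reproduces $C$ on any set where
$$W\ge g\qquad\text{and}\qquad E\le\beta. \tag{A.3}$$
Indeed, let $z(t)$ be generated by $C$ from a signal $x$, and suppose that it stays in such a set. Define $\sigma$ by
$$\dot\sigma=-\lambda\sigma+\beta(z)-E(z),\qquad\sigma(0)=0 .$$
Then $\sigma\ge0$, so $q=\sigma+W\ge g$ and neither saturation acts. Therefore $(\xi,\sigma)$ solves (5) with $u=h_c(z)$. Uniqueness of solutions proves the claim.

Let $W_1\in\mathcal W(\mathcal B_C)$ be given by Lemma A.1 for $F$, $\lambda$ and $g$. Let $\mathcal K\subseteq\mathcal B_C$ be closed in $\mathcal O$, possibly empty. Since $\mathcal B_C$ is open, there is a smooth $\chi:\mathcal O\to[0,1]$ that equals one near $\mathcal K\cup\{0\}$ and whose support in $\mathcal O$ lies in $\mathcal B_C$. Choose a smooth $g_1\ge g$ on $\mathcal O$ and set
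$$W=\chi W_1+(1-\chi)g_1 .$$
Then $W\in\mathcal W(\mathcal O)$, $W\ge g$ everywhere, and $E\le0$ near $\mathcal K\cup\{0\}$. With $\beta=0$, (A.3) holds on $\mathcal K$, which proves iv). The function $\beta=\max\{E,0\}$ is locally Lipschitz and zero near the origin, and with it (A.3) holds on $\mathcal O$. This proves iii).

*(Sharpness)* Closed-loop solutions of $C$ from $\mathcal K$ are $z$-components of closed-loop solutions of $Q_\theta$ with $\sigma(0)=0$. By (6), they satisfy
$$\max\{U(x(t)),\|\xi(t)\|\}\le e^{-\lambda t}\max\{U(x(0)),\|\xi(0)\|,W(z(0))\}.$$
The right side is continuous in $z(0)$. By continuous dependence, the bound extends to solutions from the closure of $\mathcal K$ in $\mathcal O$, on their intervals of existence. These solutions thus stay in a compact subset of $\mathcal O$, exist for all time, and converge to zero uniformly in $d$. ∎

## Appendix B. Proof of Theorem 8

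The maps $N_f\circ\operatorname{sat}_\varepsilon$ and $N_h\circ\operatorname{sat}_\varepsilon$ have global Lipschitz constants that tend to zero with $\varepsilon$. Let $P$ be a Lyapunov matrix for $A-LH$. For small $\varepsilon$ there is $a>0$ such that any two observer solutions, with inputs $(u,y)$ and $(u',y')$, satisfy
$$\tfrac d{dt}\|\hat x-\hat x'\|_P\le-a\|\hat x-\hat x'\|_P+c\|(u-u',y-y')\|. \tag{B.1}$$
Fix such an $\varepsilon$. Comparison with the zero solution bounds $\hat x$ in terms of $(u,y)$. While $\|(x,u)\|\le\varepsilon$, the undisturbed plant state itself solves the observer equation. During such times, $e=\|x-\hat x\|_P$ satisfies
$$\dot e\le-ae,\qquad\|r\|\le ce. \tag{B.2}$$
Let $(\Omega,\gamma)$ and $U$ be given by Lemma 2 for the baseline $\kappa\circ h$, with $\mathcal X=\mathbb R^n$ and a suitable $\lambda_0>0$. Write $v=u-\kappa(y)$, so that $\|v\|\le\max\{q+\rho,0\}$.

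*(Sufficiency)* Near the origin, $\beta=0$, (B.2) holds, and $0\le\rho\le ce$. Hence
$$\tfrac d{dt}|q|\le-\lambda|q|+ce,\qquad \tfrac d{dt}\|\xi\|\le-\|\xi\|+|q|+ce,\qquad \dot U\le-\lambda_0U+c(|q|+e).$$
Choose $M_1$ and then $M_2$ large enough. The function $U+\|\xi\|+M_1|q|+M_2e$ then decays exponentially near the origin, where it is comparable to the norm of the closed-loop state. This proves i).

For ii), $\beta=0$ gives $0\le\rho\le\delta$. So $q$, $v$ and $\xi$ are bounded, and $\limsup\|v\|\le2\delta$ on complete solutions. If $q(0)\le\delta$, then $\|v\|\le2\delta$ at all times. We claim that in both cases of ii), for small $\delta$, the state $x$ is bounded and
$$\limsup_{t\to\infty}\|x\|\le\alpha\Big(\limsup_{t\to\infty}\|v\|\Big), \tag{B.3}$$
where $\alpha$ is continuous, increasing, zero at zero, and independent of $\delta$ and the parameters. Boundedness of $x$ also bounds $\hat x$ by (B.1), so solutions are complete.

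In the ISS case, the claim is the asymptotic gain property of ISS systems. In the compact case, take $R>\max_{X_0}U$, let $\gamma_R$ be the minimum of $\gamma$ on $\{U\le R\}$, and require $2\delta<\gamma_RR$. By (3), $\dot U\le-\lambda_0U$ whenever $\|v\|/\gamma_R\le U\le R$. Hence $U$ stays below $R$, and $\limsup U\le\limsup\|v\|/\gamma_R$. This gives (B.3).

Since $u=\kappa(h(x))+v$, (B.3) lets us choose $\delta$, independently of the parameters, so that $\limsup\|(x,u)\|<\varepsilon$. Then (B.2) eventually holds, so $r\to0$. It follows in turn that $\rho$, $q$, $v$ and $\xi$ tend to zero. Finally, (B.3) gives $x\to0$, and (B.2) gives $\hat x\to0$.

*(Necessity)* Set $\phi=h_c-\kappa$, $\psi=f_c+\xi$ and $g(y,\xi)=\|\phi\|+\|\psi\|$. Let $F$ be the closed-loop field of $C$. Lemma A.1, applied with the function $g(h(x),\xi)$, gives a rate $\lambda>0$ and a function $W_1$ on $\mathcal B_C$. Let $W$ be the product of $W_1$ and a smooth cutoff that equals one near the origin and has compact support in $\mathcal B_C$, extended by zero.

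Run the observer alongside $C$. The state $\hat z=(\hat x,\xi)$ obeys
$$\dot{\hat z}=\hat F(\hat z,y)=\big(f_\varepsilon(\hat x,h_c(y,\xi))+Lr,\ f_c(y,\xi)\big).$$
Near $(\hat z,y)=0$ we have $y=h(\hat x)+r$. Therefore $\|\hat F(\hat z,y)-F(\hat z)\|\le c\|r\|$ and $g(y,\xi)\le W(\hat z)+c\|r\|$ there. Choose $b$ large, and then a neighborhood $\mathcal N$ of the origin so small that these bounds and $b\|r\|\le\delta$ hold on it. With $\beta=0$, we obtain on $\mathcal N$
$$\nabla W(\hat z)^\top\hat F\le\lambda\big(\rho-W(\hat z)\big),\qquad g(y,\xi)\le W(\hat z)+\rho. \tag{B.4}$$
Let $q$ solve $\dot q=\lambda(\rho-q)$. While (B.4) holds, $\frac d{dt}(q-W)\ge-\lambda(q-W)$. The inequality $q\ge W(\hat z)$ is thus preserved, and it implies $g\le q+\rho$. When $g\le q+\rho$ at all times, neither saturation acts, and (7) coincides with $C$ by uniqueness of solutions.

For iii), the amounts by which the inequalities (B.4) fail are locally bounded and vanish on $\mathcal N$. Hence some smooth $\beta\ge0$, zero near the origin, makes (B.4) hold everywhere. It then suffices to take $q(0)=W(0,\xi(0))$.

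For iv), keep $\beta=0$ and let $R=\max_{\mathcal K}W_1$. For $\bar w\le1$, the disturbed loop with $C$ satisfies $\dot W_1\le-\lambda W_1+c\bar w$ on the compact set $\{W_1\le R+1\}$. For small $\bar w$, solutions from $\mathcal K$ stay in this set, and $\|(x,\xi)(t)\|\le Re^{-\lambda t}+c\bar w$. By (B.1) and $\hat x(0)=0$,
$$\|(\hat z,y)(t)\|\le c\big(Re^{-a't}+\bar w\big),\qquad a'=\tfrac12\min\{a,\lambda\}.$$
After reducing $\bar w$, there is a common time $T$ from which all these solutions lie in $\mathcal N$. Let $\bar M$ bound $g$ and $W(\hat z)$ along them, and take any $q(0)\ge\bar Me^{\lambda T}$. Since $\rho\ge0$, we have $q\ge\bar M$ on $[0,T]$. So $g\le q+\rho$ on $[0,T]$ and $q(T)\ge W(\hat z(T))$, and (B.4) applies from then on.

The constants above are uniform for $R\le1$. If $\mathcal K$ and $\bar w$ are small enough, we may therefore take $T=0$ and $\bar M\le\delta$, so that $q(0)=\delta$ is allowed. ∎
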